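# Total Effects with Heavy-Tailed Density Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total effects of dependent or constrained features can be estimated at linear cost by deranging a sample and reweighting it with a density quotient. The central limit theorem of Borgonovo, Plischke and Prieur for this design assumes a moment of order $2+\delta$ and a derangement with few cycles. We show that their estimator needs a second moment, which is infinite even for a linear model on two triangles. We then construct an unbiased derangement estimator with the same number of model runs and a linear expected number of quotient evaluations. For bounded models, it is asymptotically normal as soon as the quotient has a moment of order $3/2$. This moment is finite whenever independent features are restricted to a measurable set of positive probability. The condition is optimal: over any class defined by a tail bound on the quotient, some adaptive procedure attains the rate $n^{-1/2}$ at linear cost if and only if the bound implies this moment. We also determine the minimax error, up to universal constants, for every tail bound.

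**Keywords** Feature Importance; Constrained Features; Derangements; Importance Resampling; Minimax Rates

## 1 Introduction

Analysts who work with a simulator or a predictive model routinely need to know how much its output owes to each input. The total effects of Homma and Saltelli [1996] are a standard answer. They equal half the mean squared difference between two outputs that share all features except those of interest [Jansen, 1999]. Under dependence, the latter must be redrawn from their conditional distribution [Kucherenko et al., 2012], which can be hard to do.

Borgonovo et al. [2024] avoid conditional sampling. They borrow the new feature value from another point of the sample, chosen by a derangement, and correct the distortion with a density quotient. All $d$ total effects then cost $n(d+1)$ model runs. Their Theorem 10 gives asymptotic normality if the weighted squared difference has a moment of order $2+\delta$ and the number $m_n$ of cycles satisfies $m_n^{1+\delta}n^{-\delta/2}\to0$. For the cyclic shift, their Theorem 8 assumes a second moment.

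This estimator is an incomplete U-statistic, and standard tools relax the first set of assumptions to a second moment [Janson, 1984, Baldi and Rinott, 1989]. Miglioli and Awan [2025] give Berry–Esseen bounds for deterministic designs under moments above two. Dürre and Paindaveine [2021] study consistency below two. A complete U-statistic with square-integrable projection is asymptotically normal under a moment of order $4/3$ [Koroljuk and Borovskich, 1994], but here it costs about $dn^2$ model runs.

Recent work also follows other routes. Dette and Han [2026] obtain efficient estimates from a regression fit with error $o_P(n^{-1/4})$. Hirono and Goda [2026] estimate Shapley effects without bias by coupling Markov chains that leave the conditional laws invariant.

This paper determines how heavy the tail of the quotient may be if one wants the rate $n^{-1/2}$ at linear cost, with no smoothness or mixing assumption. The critical order is $3/2$. Table 1 compares the designs.

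Table 1: Costs for all $d$ total effects, and the moment of the quotient that suffices for a central limit theorem when the model is bounded.

| Design | Model runs | Quotient evaluations | Moment |
|---|---|---|---|
| Complete U-statistic | order $dn^2$ | order $dn^2$ | $4/3$ |
| Shift-and-reweight | $n(d+1)$ | $dn$ | $2$ |
| Derange-and-reweight, few cycles | $n(d+1)$ | $dn$ | $2+\delta$ |
| Derange-and-resample (Corollary 5) | $n(d+1)$ | order $dn$ on average | $3/2$ |

Our estimator combines three classical devices. Its weight is the balance heuristic of Veach and Guibas [1995], akin to the acceptance rule of Barker [1965]. It allocates effort in the manner of Neyman [1934]. It saves model runs by importance resampling [Rubin, 1987, Talbot et al., 2005]. The contribution is the limit theorem that their combination permits, together with the matching lower bounds.

Section 2 shows that plain reweighting stops at the second moment. Section 3 presents the new estimator and its central limit theorem. Section 4 applies it to constraints and to tail dependence. Section 5 establishes optimality.

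## 2 Total Effects via Reweighting: The Second-Moment Barrier

Let $X$ have density $f$ on $\mathbb R^d$ and let $Y=g(X)$ be square integrable. Fix a nonempty proper subset $u$ of $[d]=\{1,\dots,d\}$, with complement $-u$. The point $x'_u:x_{-u}$ takes its $u$-coordinates from $x'$ and the others from $x$. We write the density quotient as a function of one point,
$$\iota(x)=\frac{f(x)}{f_u(x_u)f_{-u}(x_{-u})},$$
where $f_u,f_{-u}$ are the marginal densities and $\iota=0$ if the denominator vanishes.

Let $X'$ be an independent copy of $X$. Let $\tilde X$ be a conditional replicate: $\tilde X_{-u}=X_{-u}$, and $X_u,\tilde X_u$ are i.i.d. given $X_{-u}$. The pair $(X,\tilde X)$ is exchangeable. Put
$$I=\iota(X),\qquad \tilde I=\iota(\tilde X),\qquad H=\tfrac12\big(g(X)-g(\tilde X)\big)^2 .$$
Then $I>0$ almost surely, and the total effect is $\tau_u=\mathbb E[\mathbb V[Y|X_{-u}]]=\mathbb E[H]$. Since $\iota f_u$ is the conditional density of $X_u$ given $X_{-u}$, every measurable $F\ge0$ satisfies
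$$\mathbb E\big[\iota(X'_u:X_{-u})\,F(X,X'_u:X_{-u})\big]=\mathbb E\big[F(X,\tilde X)\big].\tag{1}$$
The *moment of order $p$* of the quotient is $\mathbb E[\iota(X'_u:X_{-u})^p]=\mathbb E[I^{p-1}]$. Order $2$ thus corresponds to $\mathbb E[I]$ and order $3/2$ to $\mathbb E[\sqrt I]$.

Let $h(x,x')=\frac12(g(x)-g(x'_u:x_{-u}))^2$, with $h=0$ where $\iota(x'_u:x_{-u})=0$. Given an i.i.d. sample $X^1,\dots,X^n$ and a deterministic derangement $\pi$ of $[n]$, the derange-and-reweight estimator of Borgonovo et al. [2024] is
$$\hat\tau^D_{u,n}=\frac1n\sum_{i=1}^nV(X^i,X^{\pi(i)}),\qquad V(x,x')=\iota(x'_u:x_{-u})\,h(x,x').\tag{2}$$
A function of two points written without arguments is evaluated at $(X,X')$. By (1), $\mathbb E[V]=\tau_u$ and $\mathbb E[V^2]=\mathbb E[\tilde IH^2]$.

**Proposition 1.** *For any sequence of derangements, $\sqrt n(\hat\tau^D_{u,n}-\tau_u)$ is tight if and only if $\mathbb E[V^2]<\infty$.*

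*Proof.* Appendix A.1 gives the argument. □

**Example 2.** Let $g(x)=x_1$, $u=\{1\}$, and let $X$ be uniform on
$$\{0<x_2<1,\ \ 1+x_2<|x_1|<1+2x_2\},$$
a union of two triangles of total area one. On this set $f_2(x_2)=2x_2$ and $f_1(x_1)\le(|x_1|-1)/2<x_2$, so $\iota(x)\ge1/(2x_2^2)$. Given $X_2$, the two replicates lie in different triangles with probability $1/2$, and then $H\ge2$. Hence $\mathbb E[V^2]\ge\int_0^1 2x_2^{-1}\,dx_2=\infty$. No choice of derangements makes (2) $\sqrt n$-consistent.

## 3 Derangement Estimators with Resampling

### 3.1 Harmonic Weights

Either member of a pair of replicates can serve as the sampled point. We let the member with the larger quotient carry most of the weight of the pair.

**Definition 3.** The *harmonic weight* is
$$w(x,x')=\frac{2\,\iota(x)\,\iota(x'_u:x_{-u})}{\iota(x)+\iota(x'_u:x_{-u})},$$
with $0/0=0$. We set $v=wh$.

Let $B=2I/(I+\tilde I)\in[0,2]$. By (1),
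$$\mathbb E\big[w\,F(X,X'_u:X_{-u})\big]=\mathbb E\big[B\,F(X,\tilde X)\big].\tag{3}$$
Exchanging $X$ and $\tilde X$ turns $B$ into $2-B$ and preserves $H$, so $\mathbb E[BH]=\mathbb E[H]$. Therefore
$$\mathbb E[v]=\tau_u,\qquad \mathbb E[w|X]\le2,\qquad w\le2\min\{I,\iota(X'_u:X_{-u})\}.\tag{4}$$

In particular $\mathbb E[w^2|X]\le4I$, so the observed number $I$ tells us beforehand how noisy the weight can be. Averaging over $K$ donors $X'$ lowers the conditional variance to at most $4I/K$ at cost $K$. The two are balanced at $K\approx\sqrt I$.

### 3.2 The Estimator and Its Limit Law

A *design* is a family $\pi_1,\dots,\pi_{n-1}$ of deterministic permutations of $[n]$ such that $i,\pi_1(i),\dots,\pi_{n-1}(i)$ are distinct for every $i$. The shifts $\pi_r(i)=i+r \bmod n$ form a design. Any derangement is the first member of some design, because Latin rectangles extend to Latin squares [Hall, 1945].

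Fix a measurable *allocation* $k:(0,\infty)\to\{1,2,\dots\}$. For each $i$, take the following steps.

1. Compute $I_i=\iota(X^i)$ and $K_i=\min\{k(I_i),n-1\}$.
2. Compute $w_{ir}=w(X^i,X^{\pi_r(i)})$ for $r\le K_i$, and their average $\bar w_i$.
3. If $\bar w_i=0$, set $Z_i=0$. Otherwise draw one index $r\le K_i$ with probability proportional to $w_{ir}$, and set $Z_i=\bar w_i\,h(X^i,X^{\pi_r(i)})$.

The draws in Step 3 are independent given the sample. The *derange-and-resample* estimator is
$$\hat\tau^R_{u,n}=\frac1n\sum_{i=1}^nZ_i .$$
Only Step 3 calls the model, and never outside the support. The runs $g(X^i)$ are shared among features, so all $d$ total effects cost at most $n(d+1)$ runs.

To describe the variance, put $\varphi(x)=\mathbb E[v(x,X')]$, $\psi(x')=\mathbb E[v(X,x')]$, and
$$v_r(x,x')=v(x,x')\,\frac{\mathbf 1\{r\le k(\iota(x))\}}{k(\iota(x))},\qquad v_r^\circ=v_r-\mathbb E[v_r|X]-\mathbb E[v_r|X']+\mathbb E[v_r].$$
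Resampling contributes
$$\nu=\mathbb E\Big[\big(1-1/k(I)\big)\big(\mathbb E[w|X]\,\mathbb E[wh^2|X]-\varphi(X)^2\big)\Big].$$
The design enters only through $\gamma_n(r,s)=n^{-1}\#\{i:\pi_s(\pi_r(i))=i\}$.

**Theorem 4.** *The estimator $\hat\tau^R_{u,n}$ is unbiased and uses on average at most $n(1+\mathbb E[k(I)])$ quotient evaluations. Assume that*
$$\mathbb E[k(I)]<\infty\qquad\text{and}\qquad\mathbb E\Big[\Big(1+\frac{I\wedge\tilde I}{k(I)}\Big)H^2\Big]<\infty,\tag{5}$$
*and that $\gamma_n(r,s)\to\gamma(r,s)$ for all fixed $r,s\le\sup k$. Then*
$$\sqrt n\,\big(\hat\tau^R_{u,n}-\tau_u\big)\longrightarrow\mathcal N(0,\sigma^2)$$
*in distribution, with the finite variance*
$$\sigma^2=\mathbb V[\varphi(X)+\psi(X)]+\nu+\sum_r\mathbb E[(v_r^\circ)^2]+\sum_{r,s}\gamma(r,s)\,\mathbb E[v^\circ_r(X,X')v^\circ_s(X',X)].\tag{6}$$

*Proof.* The results of this section are proved in Appendix A.2. □

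Convergence of $\gamma_n$ serves only to identify the variance. It holds with $\gamma=0$ for the shifts, and along a subsequence for any sequence of designs. The number of cycles is unrestricted.

The square-root allocation gives the main case.

**Corollary 5.** *Let $k(t)=\lceil\sqrt t\,\rceil$. Then (5) holds whenever $\mathbb E[(1+\sqrt I)(1+Y^4)]<\infty$. For bounded $g$, the condition is $\mathbb E[\sqrt I]<\infty$. The expected number of quotient evaluations is at most $n(2+\mathbb E[\sqrt I])$.*

With $k\equiv1$, the estimator uses exactly the model runs of (2) with $\pi=\pi_1$, and $\gamma_n(1,1)$ is the fraction of indices in 2-cycles. This fraction vanishes under the cycle condition of Borgonovo et al. [2024]. Their limiting variance is
$$\sigma_D^2=\mathbb V[V]+2\operatorname{cov}\big(V(X^1,X^2),V(X^2,X^3)\big).$$

**Corollary 6.** *Let $k\equiv1$ and $\mathbb E[V^2]<\infty$. Then (5) holds. If $\gamma(1,1)=0$, then*
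$$\sigma^2=\sigma_D^2-\mathbb E\Big[\frac{(I-\tilde I)^2}{2(I+\tilde I)}H^2\Big]-2\,\mathbb V\big[\mathbb E[H|X_u]-\psi(X)\big].$$

Thus, wherever their theorem applies, the harmonic weight has a strictly smaller asymptotic variance unless $(I-\tilde I)H=0$ almost surely.

Theorem 4 also extends to the normalized effect $T_u=\tau_u/\mathbb V[Y]$. Let $\hat S_n$ be the sample variance of the outputs $g(X^i)$.

**Corollary 7.** *In Theorem 4, assume also that $\mathbb E[Y^4]<\infty$ and $\mathbb V[Y]>0$. Then $\sqrt n(\hat\tau^R_{u,n}/\hat S_n-T_u)\to\mathcal N(0,\sigma_*^2/\mathbb V[Y]^2)$. Here $\sigma_*^2$ is (6) with its first term replaced by $\mathbb V[\varphi(X)+\psi(X)-T_u(Y-\mathbb E[Y])^2]$.*

## 4 Constrained and Tail-Dependent Features

Constraints alone can destroy the second moment of the quotient, but not the moment of order $3/2$.

**Proposition 8.** *If $f(x)\le C\,p(x_u)\,q(x_{-u})$ for probability densities $p$ and $q$, then $\mathbb E[\sqrt I]\le\sqrt C$.*

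*Proof.* Integrating over $\{\iota>0\}$ and using the Cauchy–Schwarz inequality,
$$\mathbb E[\sqrt I]\le\sqrt C\int\Big(\frac{fp}{f_u}\Big)^{1/2}\Big(\frac{fq}{f_{-u}}\Big)^{1/2}\le\sqrt C\,\Big(\int p\Big)^{1/2}\Big(\int q\Big)^{1/2}=\sqrt C.\qquad\square$$

Suppose that independent features are conditioned on a measurable set of probability $P>0$. Then one can take $C=1/P$. For every such constraint and every bounded model, the estimator of Corollary 5 is asymptotically normal. It uses on average at most $n(2+P^{-1/2})$ quotient evaluations per feature, in any dimension. This covers Example 2.

The next example has an unbounded copula density and an unbounded model.

**Example 9.** Let $(U_1,U_2)$ follow the Clayton copula with parameter $a>0$ and density
$$c(s,t)=(1+a)(st)^{-a-1}(s^{-a}+t^{-a}-1)^{-2-1/a}.$$
Put $X_j=-\log U_j$, $Y=X_1+X_2$ and $u=\{1\}$, so that $I=c(U_1,U_2)$.

For $t\le s\le4t\le1$ we have $c(s,t)\ge c_a/t$ with a constant $c_a>0$. Restrict the two replicates of $U_1$ to $[t,2t]$ and $[3t,4t]$, where $H\ge\frac12\log^2(3/2)$. This bounds $\mathbb E[V^2]$ below by a positive multiple of $\int_0^{1/4}dt/t=\infty$, so (2) is not $\sqrt n$-consistent.

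On the other hand, $s^{-a}+t^{-a}-1\ge(s\wedge t)^{-a}$ gives $c(s,t)\le(1+a)/\max\{s,t\}$. Since $\int_0^1s^{-1/2}(1+\log^4s)\,ds<\infty$, Corollary 5 applies for every $a$.

## 5 The Minimal Cost of Estimating Total Effects

We now compare against all methods that access the problem through samples and evaluations. A *procedure* is a randomized sequential algorithm with two kinds of operations.

- A *model run* evaluates $g$ at a chosen point.
- An *input operation* either draws an independent point from $f$, or evaluates $f(x)$, $f_u(x_u)$ and $f_{-u}(x_{-u})$ at a chosen point $x$.

Each choice may depend on everything observed so far, and all other computation is free. This includes surrogate models and Markov chains built from these operations.

For a finite random variable $W\ge1$, let $\mathcal P(W)$ be the class of pairs $(f,g)$ with $|Y|\le1$ almost surely and $\Pr(I>t)\le\Pr(W>t)$ for all $t$.

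**Theorem 10.** *The following are equivalent.*

*(i) $\mathbb E[\sqrt W]<\infty$.*

*(ii) There are procedures $\hat\tau_n$ such that, for every $(f,g)\in\mathcal P(W)$, the number of input operations is $O_P(n)$ and $\sqrt n(\hat\tau_n-\tau_u)$ is tight.*

*If (i) fails, then (ii) fails already for uniform distributions on constrained domains and one known linear model.*

*Proof.* Both theorems of this section are proved in Appendix A.3. □

Statement (ii) places no limit on model runs and requires no uniformity over the class. Even so, the tail condition of Corollary 5 cannot be weakened by any amount.

The next result gives the best attainable error for heavier tails, allowing more input operations than model runs.

**Theorem 11.** *There are universal constants $c,C>0$ such that, for every $W$ and all integers $8\le n\le M$,*
$$c\,\big(n^{-1/2}+\rho\big)\le\inf_{\hat\tau}\sup_{\mathcal P(W)}\mathbb E\big[(\hat\tau-\tau_u)^2\big]^{1/2}\le C\,\big(n^{-1/2}+\rho\big),\qquad\rho=\mathbb E\Big[1\wedge\sqrt{W/M}\Big].$$
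*The infimum is over procedures with at most $n$ model runs and $M$ input operations. The upper bound is attained by a procedure that does not depend on $W$.*

If $\Pr(W>t)=t^{-\alpha}$ for $t\ge1$, then $\rho$ has order $M^{-\alpha}$ for $\alpha<1/2$, order $M^{-1/2}\log M$ for $\alpha=1/2$, and order $M^{-1/2}$ for $\alpha>1/2$.

In general $\rho\le M^{-1/4}\mathbb E[W^{1/4}]$. With $n^2$ input operations, as in the complete U-statistic, a moment of order $5/4$ and only $n$ model runs therefore give error $O(n^{-1/2})$.

## 6 Final Remarks

Harmonic weights and a square-root allocation lower the moment needed for a central limit theorem from $2+\delta$ to $3/2$ without additional model runs. For bounded models, this covers every constraint of positive probability on independent features, and no procedure of linear cost does better over tail classes.

The lower bounds concern the access model of Section 5. An exact conditional sampler, or known geometric structure, can bypass them. Like (2), our estimator needs the marginal densities, and we have not studied the effect of estimating them.

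## A Proofs

### A.1 Proof of Proposition 1

Each summand in (2) is independent of all but at most two others. Hence $n\mathbb V[\hat\tau^D_{u,n}]\le3\mathbb E[V^2]$, which proves sufficiency.

Conversely, assume tightness. The set $N(i)=\{\pi^{-1}(i),i,\pi(i),\pi^2(i)\}$ has size 2, 3 or 4, and it meets $N(j)$ for at most seven indices $j$. We can therefore select $m\ge n/21$ indices whose sets $N(i)$ are disjoint and of equal size. Pass to a subsequence on which this size is constant.

For a selected $i$, let $A_i$ be the sum of the terms of $n\hat\tau^D_{u,n}$ that involve $X^i$ or $X^{\pi(i)}$. It depends only on points indexed by $N(i)$. Replace $X^i$ and $X^{\pi(i)}$ by independent copies for all selected $i$, so that $A_i$ becomes $A_i'$. The estimator keeps its law, so $m^{-1/2}\sum_i(A_i-A_i')$ is tight.

The differences are i.i.d. and symmetric, with a characteristic function $\chi$ that does not depend on $n$. Tightness gives $t>0$ with $\chi(t/\sqrt m)^m\ge1/2$ along the subsequence. Thus $m(1-\chi(t/\sqrt m))\le\log2$ for large $m$, and Fatou's lemma yields $\mathbb E[(A_i-A_i')^2]<\infty$.

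Condition on the points indexed by $N(i)\setminus\{i,\pi(i)\}$. Then $A_i,A_i'$ are i.i.d. with a square-integrable difference, so by Fubini's theorem $A_i$ is conditionally square integrable. The variable $V(X^i,X^{\pi(i)})$ lies in $[0,A_i]$ and is independent of the conditioning. Hence $\mathbb E[V^2]<\infty$. □

### A.2 Proofs for Section 3

*Proof of Theorem 4.* Write $h_{ir}=h(X^i,X^{\pi_r(i)})$. Given the sample, $Z_i$ has mean $K_i^{-1}\sum_{r\le K_i}w_{ir}h_{ir}$ and second moment $\bar w_iK_i^{-1}\sum_{r\le K_i}w_{ir}h_{ir}^2$. Given $X^i$, the number $K_i$ is fixed and the donors are i.i.d. with density $f$. Evaluating the right-hand sides at $X=X^i$, we obtain
$$\mathbb E[Z_i|X^i]=\varphi(X),\qquad\mathbb E[Z_i^2|X^i]=\frac{\mathbb E[v^2|X]}{K_i}+\Big(1-\frac1{K_i}\Big)\mathbb E[w|X]\,\mathbb E[wh^2|X].\tag{7}$$
Unbiasedness follows from (4). The quotient is evaluated $n+\sum_iK_i$ times.

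**Step 1: an exact variance formula.** For a set $A$ of positive integers, let $S_n^A$ be the centered version of $\sum_iZ_i\mathbf 1\{k(I_i)\in A\}$. Write $\mathbf 1_A=\mathbf 1\{k(I)\in A\}$. Define $\varphi^A,\psi^A,v_r^A,v_r^{A\circ},\nu^A$ and $\sigma^2(A,\gamma)$ as in Section 3.2, with $h$ replaced by $h\mathbf 1_A$.

The function $\psi^A(x')$ depends only on $x'_u$. By (3),
$$\varphi^A(X)=\mathbb E[BH\mathbf 1_A|X],\qquad\psi^A(\tilde X)=\mathbb E[BH\mathbf 1_A|\tilde X_u].\tag{8}$$
Both have second moment at most $4\mathbb E[H^2\mathbf 1_A]$. From (3), (4) and the Cauchy–Schwarz inequality,
$$0\le\nu^A\le4\,\mathbb E[H^2\mathbf 1_A],\qquad\sum_r\mathbb E[(v_r^{A\circ})^2]\le\mathbb E\Big[\frac{v^2\mathbf 1_A}{k(I)}\Big]\le4\,\mathbb E\Big[\frac{I\wedge\tilde I}{k(I)}H^2\mathbf 1_A\Big].\tag{9}$$

Let $A\subseteq[n-1]$. Given the sample, the $Z_i$ are independent. The square of the conditional mean of $Z_i$ has expectation $\mathbb E[v^2|X]/K_i+(1-1/K_i)\varphi(X)^2$ given $X^i=X$. Subtracting this from (7) shows that the expected conditional variance of $S_n^A$ is $n\nu^A$.

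Each $\pi_r$ is a permutation. The decomposition of Hoeffding [1948] therefore writes the conditional mean of $S_n^A$ as
$$\sum_i\Big(\varphi^A(X^i)+\psi^A(X^i)-2\mathbb E[v\mathbf 1_A]\Big)+\sum_{i}\sum_{r<n}v_r^{A\circ}(X^i,X^{\pi_r(i)}).$$
Every term of the double sum is orthogonal to the first sum. Two terms $(i,r)$ and $(j,s)$ of the double sum are orthogonal unless they involve the same two points. This happens only if $(j,s)=(i,r)$, or if $j=\pi_r(i)$ and $\pi_s(j)=i$. Hence
$$n^{-1}\mathbb V[S_n^A]=\sigma^2(A,\gamma_n).\tag{10}$$

For given $r$ and $i$, exactly one $s$ satisfies $\pi_s(\pi_r(i))=i$. The substitution $j=\pi_r(i)$ shows that $\gamma_n$ is symmetric. Thus $\gamma_n$ and $\gamma$ are nonnegative with row and column sums at most one. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{r,s}\gamma(r,s)\,\mathbb E[a_r(X,X')b_s(X',X)]\Big|\le\Big(\sum_r\mathbb E[a_r^2]\Big)^{1/2}\Big(\sum_s\mathbb E[b_s^2]\Big)^{1/2}\tag{11}$$
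for all square-summable families of kernels $(a_r)$ and $(b_s)$, and likewise for $\gamma_n$.

Let $Q=(1+(I\wedge\tilde I)/k(I))H^2$, which is integrable by (5). Combining (8)–(11) gives
$$n^{-1}\mathbb V[S_n^A]\le20\,\mathbb E[Q\mathbf 1_A].\tag{12}$$
The bounds after (8) and in (9) hold for every $A$. Applied to the complement of $[\ell]$, they show that $\varphi^{[\ell]}$, $\psi^{[\ell]}$, $(v_r^{[\ell]\circ})_r$ and $\nu^{[\ell]}$ converge in norm to their unrestricted versions. With (11), this proves $\sigma^2([\ell],\gamma)\to\sigma^2<\infty$ as $\ell\to\infty$.

**Step 2: bounded allocations.** We use the following consequence of Baldi and Rinott [1989, Corollary 2]. Suppose that $\xi_{n,1},\dots,\xi_{n,n}$ are uniformly bounded, have dependency graphs of uniformly bounded degree, and satisfy $n^{-1}\mathbb V[\sum_i\xi_{n,i}]\to s^2$. Then their centered sum $S_n$ satisfies $S_n/\sqrt n\to\mathcal N(0,s^2)$. The case $s=0$ is Chebyshev's inequality.

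The normalized variances of such arrays are bounded. Passing to subsequences therefore gives, without assuming that they converge,
$$\mathbb E\big[e^{\mathrm itS_n/\sqrt n}\big]-e^{-t^2\mathbb V[S_n]/(2n)}\to0\qquad(t\in\mathbb R).\tag{13}$$

Fix $\ell$ and take $n>\ell$. Each $\xi_i=Z_i\mathbf 1\{k(I_i)\le\ell\}$ is the same function of $X^i,X^{\pi_1(i)},\dots,X^{\pi_\ell(i)}$ and an auxiliary uniform variable of its own. Its law depends on neither $i$ nor $n$, and it is square integrable by (7) and the bounds of Step 1. It shares arguments with at most $(\ell+1)^2$ summands, itself included.

Thus (13) applies to the variables $\xi_i\mathbf 1\{\xi_i\le b\}$. The omitted part has normalized variance at most $\eta_b^2=(\ell+1)^2\mathbb E[\xi_1^2\mathbf 1\{\xi_1>b\}]$. Restoring it changes each term of (13) by at most $|t|\eta_b$, and $\eta_b\to0$ as $b\to\infty$. So (13) holds for $S_n^{[\ell]}$. Only finitely many entries of $\gamma_n$ enter (10) when $A=[\ell]$, and we conclude that
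$$n^{-1/2}S_n^{[\ell]}\to\mathcal N\big(0,\sigma^2([\ell],\gamma)\big).$$

**Step 3: large allocations.** Decompose
$$n(\hat\tau^R_{u,n}-\tau_u)=S_n^{[\ell]}+S_n^{\{\ell+1,\dots,n-1\}}+S_n^{\{n,n+1,\dots\}}.$$
By (12), the middle term has variance at most $20n\,\mathbb E[Q\mathbf 1\{k(I)>\ell\}]$.

Since $\mathbb E[k(I)]<\infty$, we have $n\Pr(k(I)\ge n)\to0$. Before centering, the last sum is therefore zero with probability tending to one. By (7), its centering constant is
$$n\,\mathbb E[\varphi(X)\mathbf 1\{k(I)\ge n\}]\le\sqrt n\;\mathbb E[\varphi(X)^2]^{1/2}\big(n\Pr(k(I)\ge n)\big)^{1/2}=o(\sqrt n).$$
Dividing by $\sqrt n$, letting $n\to\infty$ and then $\ell\to\infty$ proves the theorem. □

*Proof of Corollary 5.* We have $k(I)\le1+\sqrt I$ and $(I\wedge\tilde I)/k(I)\le(I\wedge\tilde I)^{1/2}$. Also $H^2\le2(g(X)^4+g(\tilde X)^4)$. Exchangeability gives $\mathbb E[Q]\le4\,\mathbb E[(1+\sqrt I)Y^4]$. □

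*Proof of Corollary 6.* By (1), $\mathbb E[V|X]=\mathbb E[H|X]\ge\frac12(Y-\mathbb E[Y|X_{-u}])^2$. Hence $Y-\mathbb E[Y|X_{-u}]$ has a fourth moment, and $\mathbb E[H^2]<\infty$. Moreover $\mathbb E[(I\wedge\tilde I)H^2]\le\mathbb E[V^2]$, so (5) holds.

For $k\equiv1$ and $\gamma(1,1)=0$, formula (6) reads $\sigma^2=\mathbb V[v]+2\operatorname{cov}(\varphi(X),\psi(X))$. By (1) and exchangeability,
$$\mathbb E[V^2]=\mathbb E\Big[\frac{I+\tilde I}2H^2\Big],\qquad\mathbb E[v^2]=\mathbb E\Big[\frac{4I^2\tilde I}{(I+\tilde I)^2}H^2\Big]=\mathbb E\Big[\frac{2I\tilde I}{I+\tilde I}H^2\Big].$$
The means of $V$ and $v$ agree, so $\mathbb V[V]-\mathbb V[v]$ is the first subtracted term in the corollary.

Put $G=\mathbb E[H|X_u]$. By (1) and exchangeability, the two projections of $V$, evaluated at $X$, are $\mathbb E[H|X]$ and $G$. Their covariance is $\mathbb V[G]$, so $\sigma_D^2=\mathbb V[V]+2\mathbb V[G]$.

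Exchanging the replicates in (8) gives $\psi(X)=\mathbb E[(2-B)H|X_u]=2G-\mathbb E[\varphi(X)|X_u]$. Therefore
$$\operatorname{cov}(\varphi(X),\psi(X))=\operatorname{cov}(2G-\psi(X),\psi(X))=\mathbb V[G]-\mathbb V[G-\psi(X)].\qquad\square$$

*Proof of Corollary 7.* Let $q(x)=-T_u(g(x)-\mathbb E[Y])^2$, which is square integrable. Since $\hat S_n=n^{-1}\sum_i(g(X^i)-\mathbb E[Y])^2+O_P(1/n)$,
$$\hat S_n\big(\hat\tau^R_{u,n}/\hat S_n-T_u\big)=\frac1n\sum_i\big(Z_i+q(X^i)\big)+O_P(1/n),$$
and the summands are centered. Add $q(X^i)$ to $\xi_i$ in Step 2. The dependency graph is unchanged, and the first term of the variance (10) becomes $\mathbb V[(\varphi^{[\ell]}+\psi^{[\ell]}+q)(X)]$. Step 3 is unchanged. Slutsky's theorem concludes the proof. □

### A.3 Proofs for Section 5

For the lower bounds it suffices to take $d=2$ and $u=\{1\}$. Further coordinates can be made independent, uniform and inactive. We use the method of two fuzzy hypotheses [Tsybakov, 2009, Section 2.7.4]. The domains below have sections made of two small cells. A draw reveals one cell, while the total effect depends on the position of the other.

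**The domains.** Let $\Lambda$ be a random variable with values in the set of *levels* $\mathcal L=\{1,4,8,16,\dots\}$, and let $p_L=\Pr(\Lambda=L)$. For each level, reserve an interval of length $Lp_L$ on the $x_2$-axis, these intervals being disjoint. The strip of level $L$ is the product of $[0,1)$ with this interval. The domain $D$ contains the whole strip of level 1.

For $L\ge4$ with $p_L>0$, split $[0,1)$ into $2L$ *cells* indexed by the group $\mathbb Z_2\times\mathbb Z_L$. Cell $(s,z)$ is
$$\Big[\frac s2+\frac z{2L},\ \frac s2+\frac{z+1}{2L}\Big),\qquad s\in\{0,1\},\quad 0\le z<L .$$
Split the strip along $x_2$ into $J_L$ equal *bands*. Split each band into $2L$ equal *rows*, indexed by $y\in\mathbb Z_2\times\mathbb Z_L$. Each band has a *label* $(c,c')$ with $c=(s,z)$, $c'=(s+\theta,z')$, $z\ne z'$ and $\theta\in\{0,1\}$. In row $y$, the domain consists of the cells $c+y$ and $c'+y$.

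The part of $D$ at level $L$ has area $p_L$, so $f=\mathbf 1_D$ is a density. Each cell occurs in exactly two rows of each band. Whatever the labels, $f_1=1$ on $[0,1)$ and $f_2=1/L$ at level $L$. Hence $I$ has the law of $\Lambda$. We take $g(x)=x_1$.

**Lemma 12.** *Let $\mathcal B$ be a nonempty set of levels with $4\le L\le M$ and $p_L>0$. Put*
$$\varepsilon_L=\frac1{32}\sqrt{\frac LM},\qquad\Delta=\frac1{256}\sum_{L\in\mathcal B}p_L\sqrt{\frac LM}.$$
*Take $J_L=J\ge1000(M^2+\Delta^{-2})$ for $L\in\mathcal B$, and fix the other levels arbitrarily. Draw a fair sign $\omega$. Given $\omega$, draw the labels at levels in $\mathcal B$ independently, with $s$, $(z,z')$ and $\theta$ independent, $s$ uniform, $(z,z')$ uniform on ordered pairs of distinct values, and $\Pr(\theta=1)=\frac12+\omega\varepsilon_L$.*

*Then every procedure with at most $M$ input operations satisfies $\Pr(|\hat\tau-\tau_u|\ge\Delta/4)\ge1/3$, where the probability includes the labels.*

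*Proof.* **Step 1: separation.** In a row with cells $(s,z)$ and $(s',z')$, whose indices we read as integers, the conditional variance of $X_1$ is
$$\frac1{48L^2}+\frac14\Big(\frac{s-s'}2+\frac{z-z'}{2L}\Big)^2 .$$
Translation by $y$ preserves the law of a label given $\theta$. Also, $z-z'$ is symmetric and independent of $(s,s')$. Given $\theta$, the expected conditional variance in each row is therefore $\kappa_L+\theta/16$, where $\kappa_L$ depends only on $L$.

It follows that $t_\omega=\mathbb E[\tau_u|\omega]$ satisfies $t_+-t_-=\sum_{L\in\mathcal B}p_L\varepsilon_L/8=\Delta$. Given $\omega$, the bands at levels in $\mathcal B$ contribute independent terms in $[0,p_L/J]$ to $\tau_u$. Hence $\mathbb V[\tau_u|\omega]\le1/J$, and
$$\Pr(|\tau_u-t_\omega|\ge\Delta/4)\le16/(J\Delta^2)\le0.016.\tag{14}$$

**Step 2: simplifying the draws.** Model runs, marginal densities and levels outside $\mathcal B$ carry no information about $\omega$. From now on, bands are those at levels in $\mathcal B$. A band is *touched* when a draw or an evaluation of $f$ falls in it. Consider a modified experiment in which a draw in row $y$ of a band is always placed uniformly in cell $c+y$.

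Generate each label when its band is first touched. Given $\omega$, the pairs $(c,c')$ and $(c',c)$ have the same law and define the same domain. If the first touch is a draw, we may therefore name its cell $c+y$ without changing the law of the label.

So the two experiments can be coupled to agree until a draw falls in a band that was touched earlier. A draw falls in any given band with probability at most $1/J$. The experiments thus disagree with probability at most $M^2/J\le0.001$, for either value of $\omega$.

**Step 3: information in the modified experiment.** We give the procedure extra information. The cell $c$ is disclosed when a band is first touched. An evaluation in cell $e$ and row $y$ of an unopened band *tests* the $\mathbb Z_L$-coordinate of $e-y$. The band is *opened*, and its whole label disclosed, if the tested value equals $z'$ or if this is the $(L/2)$-th evaluation in the band.

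If the band remains unopened, then $e-y\ne c'$, so $c$ determines the value of $f$. Draws in the modified experiment depend on the label only through $c$. Consequently, given all disclosures so far, $z'$ is uniform on the untested values other than $z$ in every touched but unopened band. The bit $\theta$ remains independent of $z'$, with its prior law. The disclosures of $\theta$ are thus the only observations whose conditional law depends on $\omega$.

Before any test in an unopened band, at least $L-1-(L/2-1)=L/2$ values of $z'$ are possible. A test therefore finds $z'$ with conditional probability at most $2/L$. Let $M_L$ count the evaluations and $O_L$ the opened bands at level $L$. At most $2M_L/L$ bands are opened by reaching $L/2$ evaluations. Under either sign, then,
$$\mathbb E[O_L|\omega]\le4\,\mathbb E[M_L|\omega]/L .$$

For $\varepsilon\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with parameters $\frac12\pm\varepsilon$ is $2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. By the chain rule, the divergence between the laws of all observations under the two signs is at most
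$$\sum_{L\in\mathcal B}16\varepsilon_L^2\cdot\frac{4\,\mathbb E[M_L|\omega=+]}L=\frac1{16M}\sum_{L\in\mathcal B}\mathbb E[M_L|\omega=+]\le\frac1{16}.$$

**Step 4: conclusion.** By Pinsker's inequality and Step 2, the two laws in the original experiment are at total variation distance at most $32^{-1/2}+0.002<0.18$. Every guess of $\omega$ is thus wrong with probability at least $0.41$.

Guess the sign for which $t_\pm$ is closer to $\hat\tau$. This guess is correct whenever $|\hat\tau-\tau_u|<\Delta/4$ and $|\tau_u-t_\omega|<\Delta/4$. By (14), $\Pr(|\hat\tau-\tau_u|\ge\Delta/4)\ge0.41-0.016>1/3$. □

*Proof of Theorem 10.* If (i) holds, Corollary 5 with the shift design gives (ii).

Suppose that $\mathbb E[\sqrt W]=\infty$, and let $(\hat\tau_n)$ be any sequence of procedures. Let $\Lambda$ be the largest level not exceeding $W$. Then $W/4\le\Lambda\le W$. All the domains above therefore give members of $\mathcal P(W)$, and $\sum_Lp_L\sqrt L=\infty$.

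Partition the levels $L\ge4$ of positive mass into consecutive finite blocks $\mathcal B_1,\mathcal B_2,\dots$ with $\sum_{L\in\mathcal B_j}p_L\sqrt L\ge j$. Put $n_j=\max\mathcal B_j$ and $M_j=jn_j$. Generate the blocks independently, block $j$ as in Lemma 12 with $M=M_j$. Its separation $\Delta_j$ satisfies
$$\sqrt{n_j}\,\Delta_j\ge\sqrt j/256\to\infty .$$

Stop procedure $n_j$, with output zero, if it asks for more than $M_j$ input operations. Let $e_j(D)$ be the probability that the stopped procedure errs by at least $\Delta_j/4$ on the domain $D$. Lemma 12, applied conditionally on the other blocks, gives $\mathbb E[e_j(D)]\ge1/3$. Since $e_j\le1$, the reverse Fatou lemma provides one fixed domain $D$ with $\limsup_je_j(D)\ge1/3$.

If the procedures use $O_P(n)$ input operations on this domain, the probability of stopping tends to zero, because $M_j/n_j\to\infty$. Then $\sqrt n(\hat\tau_n-\tau_u)$ is not tight, so (ii) fails. □

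*Proof of Theorem 11.* **Lower bound.** Let $\Lambda$ be the largest level not exceeding $W\wedge M$. Let $\mathcal B$ contain all levels $L\ge4$ of positive mass, with $\Delta=0$ if there are none. By Lemma 12, the minimax error is at least $\Delta/(4\sqrt3)$. Since $W\wedge M\le4\Lambda$,
$$\rho\le2\,\mathbb E\big[\sqrt{\Lambda/M}\big]\le2n^{-1/2}+512\,\Delta .$$

It remains to prove the classical lower bound of order $n^{-1/2}$. Take $f$ uniform on the unit square, so that $I=1$. Put $g(x)=\theta_jx_1$ when $x_2$ lies in the $j$-th of $J$ equal intervals. Given a fair sign $\omega$, let the $\theta_j$ be independent Bernoulli variables with parameter $\frac12+\omega/(16\sqrt n)$.

Then $\tau_u=(12J)^{-1}\sum_j\theta_j$. Its two conditional means differ by $\Delta'=1/(96\sqrt n)$, and its conditional variance is at most $1/J$. Input operations carry no information, and $n$ model runs disclose at most $n$ of the $\theta_j$. The divergence is again at most $1/16$. For large $J$, Step 4 of Lemma 12 bounds the minimax error below by $\Delta'/(4\sqrt3)$. The two bounds together prove the lower inequality.

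**Upper bound.** Draw $m=\lfloor n/8\rfloor$ points $X^i$. Put $R_i=\sqrt{I_i}\,\mathbf 1\{I_i\le M\}$ and $S=\sum_iR_i$. If $R_i=0$, set $Z_i=0$. Otherwise form $Z_i$ as in Section 3.2 from $K_i=\lceil MR_i/(4S)\rceil$ newly drawn donors. Return $\hat\tau=m^{-1}\sum_iZ_i$.

This takes at most $2m\le n$ model runs. The number of input operations is $2m+2\sum_iK_i\le4m+M/2\le M$.

Since $|Y|\le1$, we have $h\le2$ and $\varphi\le4$ almost surely. Given $X^1,\dots,X^m$, the $Z_i$ are independent with means $\varphi(X^i)\mathbf 1\{I_i\le M\}$. The computation behind (7), together with (4), bounds the second moment of each $Z_i$ with $R_i>0$ by $16+16R_i^2/K_i$. Moreover, the sum of $R_i^2/K_i$ over these indices is at most $4S^2/M$.

The tail bound on $I$ gives
$$\Pr(I>M)\le\rho,\qquad\mathbb E[R_i]\le\sqrt M\,\rho,\qquad\mathbb E[R_i^2]\le M\rho .$$
Thus $\mathbb E[S^2]\le mM\rho+m^2M\rho^2$. Adding the squared bias, the variance of the conditional mean and the expected conditional variance yields
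$$\mathbb E[(\hat\tau-\tau_u)^2]\le16\rho^2+\frac{16}m+\Big(\frac{16}m+\frac{64\rho}m+64\rho^2\Big)\le80\rho^2+\frac{96}m .$$
Since $m\ge n/16$, the upper inequality follows. □
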